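# Error correction with anchored quartet lengths: sharp thresholds and an application to coalescent-based analyses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anchored distances compare two leaves through the topology and internal branch length of the quartet that they form with two further leaves, the anchors. We ask how many choices of anchors can give wrong answers. Suppose that quartet estimates are accurate to within $\epsilon$, except for adversarial outliers that make up at most a fraction $\gamma$ of the quartets through each pair of leaves. For fixed $\gamma<2/9$ and a large number $n$ of leaves, every quartet can be repaired to within $272\epsilon$. A binary tree with internal branches longer than $272\epsilon$ is then recovered with high probability in $O(n\log^2 n)$ time, with a large constant depending on $\gamma$. For $\gamma>2/9$, even with $\epsilon=0$, branch lengths are not identifiable, nor is the topology if polytomies are allowed. We also find exactly how many outliers in total can be tolerated when recovering a binary topology whose internal branches have length at least $\ell$. Their number must be below $(n-3)^2/2$ for $\epsilon<\ell/4$, below $\binom{n-2}{2}/2$ for $\ell/4\le\epsilon<\ell/2$, and below $(n-3)/2$ for $\ell/2\le\epsilon<\ell$. The last value is the classical limit for quartets without lengths.

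## 1 Introduction

Quartet methods estimate trees on four leaves and assemble them into one phylogeny. Some of the estimates will be wrong, so it matters how many errors the assembly can absorb. For quartet topologies, the worst-case answer comes from quartet cleaning [1, 2]. A binary tree is recovered if each branch, with bipartition $A|B$, is crossed by fewer than $(|A|-1)(|B|-1)/2$ wrong quartets. In particular, fewer than $(n-3)/2$ errors in total can always be corrected. This is optimal, because two binary trees can differ on only $n-3$ quartet topologies. Many more errors can be handled when they are random and independent [3–5]. A best-fitting tree can also be found in time subexponential in the number of errors [6], but beyond the cleaning bound it need not be the true tree.

Many quartet estimators also return the length of the internal branch. Exact systems of such weighted quartets were characterized in [7, 8]. Sayyari and Mirarab [9] used them to define *anchored distances*, in which the distance between $a$ and $b$ is read from the quartet on $a$, $b$ and two anchors $u,v$. They proved that each pair of anchors gives an additive matrix, as do the sum and the maximum over all anchors, and they built the species tree method DISTIQUE on these facts. Yourdkhani and Rhodes [10] developed a related distance. Both studies report a loss of accuracy when some quartet lengths are poorly estimated. Indeed, one outlier can move a sum or a maximum arbitrarily far.

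Yet anchoring measures each pair of leaves $\binom{n-2}{2}$ times. In this paper, we ask what fraction of those measurements can be wrong if they are combined in the best possible way. For recovering a tree with its internal branch lengths, the answer is $2/9$. Thus $\Theta(n^4)$ adversarial errors can be corrected if no pair of leaves carries too many, whereas topologies alone tolerate no fixed positive fraction in this model. We then drop the restriction on pairs and determine the exact number of correctable errors for binary topologies. Lengths raise the cleaning bound from linear to quadratic precisely when they are accurate to better than half the shortest branch. We know of no earlier error-correction thresholds for weighted quartets.

The constant $2/9$ has relatives elsewhere. Pair density $5/9=1-2\cdot\frac29$ is the threshold for tight Hamiltonian cycles in 4-uniform hypergraphs [11], and our extremal example uses the hypergraph of Han and Zhao [12] from that problem. The first step of our proof uses a version of a fact from [11], that a graph of density above $5/9$ has a well-connected part on more than two thirds of its vertices. Intersecting three such majorities, and repairing an entry by random sampling, are ideas from homomorphism testing and self-correction [13, 14].

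## 2 Theoretical results

We first bound the errors at each pair of leaves, then bound their total number, and finally turn to gene trees.

### 2.1 Anchored distances with outliers

**Definitions:** The leaf-set is $\mathcal L$, with $n=|\mathcal L|$. Trees are unrooted, have positive internal branch lengths, and may have polytomies unless called binary. Terminal branches are given length zero, and $D^T$ is the matrix of path lengths in $T$. For a quartet $q\subset\mathcal L$, let $T(q)=(t,w)$ record the topology $t$ of the restriction $T|q$, such as $ab.cd$, and its internal length $w$. The three values $(t,0)$ are identified and represent the unresolved quartet. The possible values thus form three rays with a common origin, with path metric

$$\rho\big((t,w),(t',w')\big)=\begin{cases}|w-w'| & t=t'\\ w+w' & t\ne t'.\end{cases}$$

**Tables and outliers:** A *table* $W$ gives a value $W(q)$ for some quartets, and the others are *missing*. Given $T$ and $\epsilon\ge0$, a non-missing quartet is an *outlier* if $\rho(W(q),T(q))>\epsilon$. We call $W$ *$(\gamma,\mu,\epsilon)$-close* to $T$ if every pair of leaves lies in at most $\gamma\binom{n-2}{2}$ outliers and at most $\mu\binom{n-2}{2}$ missing quartets. Nothing about $W$ is assumed to be random. Running times count arithmetic operations and table lookups.

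**Spread:** For a symmetric function $\delta$ on pairs of distinct leaves, the *spread* of $\{a,b,c,d\}$ is the largest minus the smallest of the three sums

$$\delta(a,b)+\delta(c,d),\qquad \delta(a,c)+\delta(b,d),\qquad \delta(a,d)+\delta(b,c).$$

Adding a term $\phi(a)+\phi(b)$ to every $\delta(a,b)$ changes no spread. For $D^T$, the sums have the form $s-2w,s,s$, where the first belongs to the quartet topology. Hence

$$\text{the spread of } q \text{ for } \delta=D^T-D^{T'} \text{ is } 2\rho\big(T(q),T'(q)\big). \tag{1}$$

**Medians of anchored distances:** Up to an additive constant, one of the double anchored distances of [9] is $A_{uv}[a,b]=-2w$ if the quartet on $\{a,b,u,v\}$ has topology $ab.uv$, and $A_{uv}[a,b]=w$ otherwise. This equals $D^T[a,b]-h(a)-h(b)$, where $h$ is the distance to the path between the anchors. Every anchor pair outside $q$ therefore gives its own estimate of each difference between the three sums of $q$. Each estimate reads four quartets, so for a complete table and large $n$, the median over anchors is accurate when $\gamma<1/8$.

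To go further, we use the following rigidity property.

**Theorem 1** *Let $\delta$ be a symmetric real function on pairs of distinct leaves, and let $\theta\ge0$. If every pair of leaves lies in more than $5n^2/18$ quartets of spread at most $\theta$, then every quartet has spread at most $136\theta$.*

By Equation 1, two trees that are within $\theta$ on more than $5n^2/18$ quartets through every pair are within $136\theta$ on all quartets. This gives the correction threshold.

**Theorem 2** *Fix $\gamma,\mu\ge0$ with $2\gamma+\mu<4/9$. There is a constant $k$ such that the following holds whenever $n\ge k$ and $W$ is $(\gamma,\mu,\epsilon)$-close to $T$.*

*(a) For any quartet $q$ and odd $r$, the function* Repair *of Algorithm 1 takes $O(r)$ time and, with probability at least $1-e^{-r/8}$, returns a value within $272\epsilon$ of $T(q)$.*

*(b) If $T$ is binary with all internal branches longer than $272\epsilon$, then its topology, and its internal branch lengths to within $272\epsilon$, can be found in $O(n\log^2n)$ time with probability at least $1-1/n$.*

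*The implied constants depend on $\gamma$ and $\mu$. The algorithms need not know $\epsilon$.*

**Theorem 3** *Fix $\gamma,\mu\ge0$ and let $n$ be sufficiently large.*

*(a) Suppose $2\gamma+\mu>4/9$. Let $T$ have a branch with $\lfloor n/3\rfloor$ leaves on one side, and obtain $T'$ by changing the length of that branch arbitrarily or by contracting it. Then some table is $(\gamma,\mu,0)$-close to both $T$ and $T'$.*

*(b) If $2\gamma+\mu>5/8$, then some table is $(\gamma,\mu,0)$-close to two binary trees with different topologies.*

Appendix A contains the proofs of Theorems 1 and 3. Theorem 2 is proved next.

### 2.2 Reconstruction by repairing quartets

Put $\eta=(4/9-2\gamma-\mu)/4$, and choose $k=O(\eta^{-2}\log(1/\eta))$ such that

$$\Big(\frac59+\eta\Big)\binom{k-2}{2}>\frac{5k^2}{18},\qquad \eta\binom{k-2}{2}-4k\ge\frac{\eta k^2}{4},\qquad k^2e^{-\eta^2k/32}\le\frac14. \tag{2}$$

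**Fitting a sample:** For a set $R$ of $k$ leaves, call a set $X$ of quartets of $R$ *admissible* if each pair lies in at most $(\gamma+\eta)\binom{k-2}{2}$ of its members. The function Fit$(R)$ minimizes $\epsilon'\ge0$ over trees $S$ on $R$ and admissible sets $X$, subject to

$$\rho(W(q),S(q))\le\epsilon'\quad\text{for all non-missing } q\subset R \text{ outside } X.$$

It returns an optimal $S$. For fixed $X$ and a fixed binary topology with nonnegative lengths, this is a linear program. So the minimum is attained and can be found in time depending only on $k$.

**Medians of quartet values:** An odd number of quartet values has a *median*, a point whose removal from the three rays leaves fewer than half of the values in each component. Since balls are connected, any ball containing more than half of the values contains the median.

**Adaptive queries:** We use the known result that a binary topology can be reconstructed deterministically in $O(n\log n)$ time from $O(n\log n)$ adaptively chosen, correctly answered quartet topology queries [15]. It is stated there for rooted triples, which are the quartets through one fixed leaf.

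---

**Algorithm 1** Quartet correction. Repair assumes a bound on the errors at each pair. Clean assumes a bound on their total number, and its costs $c_J$ are defined in Section 2.3.

```
function Repair(q, r)
    for i = 1, ..., r do
        R   ← q and k − 4 other leaves, drawn uniformly without replacement
        S   ← Fit(R)
        y_i ← S(q)
    return the median of y_1, ..., y_r

function Clean(q)
    for each of the three resolved topologies t of q do
        C(t) ← sum of c_J(t) over all J ⊂ L − q with |J| ≤ 2
    return the t that minimizes C(t)
```

---

**Proof of Theorem 2.** Call $R$ *representative* if every pair in $R$ lies in at most $(\gamma+\eta)\binom{k-2}{2}$ outliers and at most $(\mu+\eta)\binom{k-2}{2}$ missing quartets within $R$. We first show that this has probability at least $3/4$.

List $R$ with $q$ first. Fix two positions, and condition on the leaves $a,b$ that occupy them. Let $F=q\cup\{a,b\}$ and $j=|F|$. Then $U=R-F$ is a uniform $(k-j)$-subset of $\mathcal L-F$. Let $Z$ count the pairs $\{u,v\}\subset U$ for which $\{a,b,u,v\}$ is an outlier. Since $(k-i)/(n-i)$ is nonincreasing in $i$,

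$$\mathbb E Z\le\gamma\binom{n-2}{2}\binom{k-j}{2}\Big/\binom{n-j}{2}\le\gamma\binom{k-2}{2}.$$

Reveal $U$ one leaf at a time. Two outcomes of one draw can be coupled, by a transposition, so that the final sets differ in at most one leaf. The Doob martingale of $Z$ therefore has increments at most $k$ in absolute value. Azuma's inequality gives

$$\Pr\big(Z>\mathbb EZ+\eta k^2/4\big)\le e^{-\eta^2k/32}.$$

At most $4k$ pairs of $R-\{a,b\}$ are not contained in $U$. The same argument applies to missing quartets. By Equation 2 and a union bound over fewer than $k^2$ events, $R$ is representative with probability at least $3/4$.

Suppose that it is. Then $T|R$ and its outliers are feasible for Fit with $\epsilon'=\epsilon$, so the optimum $(S,X)$ has $\epsilon'\le\epsilon$. Thus $\rho(S(q'),T(q'))\le2\epsilon$ for every $q'\subset R$ that is not missing, not an outlier for $T$, and not in $X$. The number of such quartets through each pair is at least

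$$\big(1-2(\gamma+\eta)-(\mu+\eta)\big)\binom{k-2}{2}=\Big(\frac59+\eta\Big)\binom{k-2}{2}>\frac{5k^2}{18}.$$

Theorem 1, applied on $R$, gives $\rho(S(q),T(q))\le272\epsilon$. By Hoeffding's inequality, more than half of the $r$ rounds succeed with probability at least $1-e^{-r/8}$. The median is then also within $272\epsilon$ of $T(q)$, proving (a).

In (b), every quartet is longer than $272\epsilon$, so a successful repair has the right topology. Answer the adaptive queries with Repair, using fresh samples and $r=O(\log n)$. Each internal branch length is the length of a quartet with one leaf in each of the four adjacent subtrees, so $n-3$ further repairs give the lengths. A union bound over the calls finishes the proof. □

**Polytomies:** Suppose that $\epsilon$ is known and all internal branches are longer than $544\epsilon$. Declaring a quartet unresolved when its repaired length is at most $272\epsilon$ recovers all quartet topologies, and hence the topology of $T$, with high probability. Together with Theorem 3(a), this shows that $2\gamma+\mu=4/9$ is also the threshold for topologies that may have polytomies.

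**Running time analysis:** Fit solves $2^{O(k^4)}$ linear programs. This is a constant for fixed $\gamma$ and $\mu$, but it is far too large for practical use. Corollary 6 below recovers binary topologies at smaller error rates using only fits on six leaves.

### 2.3 The exact number of correctable quartets

We now allow outliers to concentrate anywhere. For $\ell>0$, let $\mathcal B_\ell$ be the class of binary trees whose internal branches have length at least $\ell$. It is closed under restriction. Define

$$\Delta=\begin{cases}(n-3)^2 & 0\le\epsilon<\ell/4\\ \binom{n-2}{2} & \ell/4\le\epsilon<\ell/2\\ n-3 & \ell/2\le\epsilon<\ell\\ 0 & \ell\le\epsilon.\end{cases}$$

**Theorem 4** *Let $n\ge5$. Consider tables with at most $N$ outliers and at most $M$ missing quartets, relative to a tree $T\in\mathcal B_\ell$ and a tolerance $\epsilon$.*

*(a) If $2N+M<\Delta$, a deterministic algorithm that knows $\ell$ and $\epsilon$ finds the topology of $T$ in $O(n^3\log n)$ time.*

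*(b) If $2N+M\ge\Delta$, some table meets these bounds for two trees in $\mathcal B_\ell$ with different topologies.*

The algorithm examines a quartet $q$ through every set $J\subset\mathcal L-q$ of zero, one or two anchors. The *block* of $J$ consists of the quartets $q'$ with $J\subset q'\subset q\cup J$. Blocks have one, four or six members, and different blocks are disjoint. The *cost* $c_J(t)$ is the least number of outliers in the block, over all trees in $\mathcal B_\ell$ on $q\cup J$ that display $t$. It is found by solving a bounded number of linear feasibility problems in at most three variables.

**Lemma 5** *Let $S,S'\in\mathcal B_\ell$ be trees on $q\cup J$ with different topologies on $q$. The number of quartets $q'$ in the block of $J$ with $\rho(S(q'),S'(q'))\ge\lambda$ is at least the entry of Table 1.*

Table 1: Lower bounds for each block, and their sum over all $J$.

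| $\lambda$ | no anchors | one anchor | two anchors | sum |
|---|---|---|---|---|
| $\ell/2$ | 1 | 3 | 2 | $(n-3)^2$ |
| $\ell$ | 1 | 2 | 1 | $\binom{n-2}{2}$ |
| $2\ell$ | 1 | 1 | 0 | $n-3$ |

The lemma is proved in Appendix A. The sums use the fact that there are $1$, $n-4$ and $\binom{n-4}{2}$ blocks of the three kinds.

**Proof of Theorem 4.** (a) Use the first row of Table 1 with $\lambda>2\epsilon$, and write $\Delta_J$ for its entry at $J$. Let the block of $J$ contain $N_J$ outliers and $M_J$ missing quartets. Let $t$ be the true topology of $q$, and let $t'\ne t$. Taking the tree $T|(q\cup J)$ shows that $c_J(t)\le N_J$.

Now take trees attaining $c_J(t)$ and $c_J(t')$. A quartet on which they differ by more than $2\epsilon$ is missing or is an outlier for at least one of them. Hence $c_J(t)+c_J(t')+M_J\ge\Delta_J$, and

$$c_J(t')-c_J(t)\ge\Delta_J-2N_J-M_J. \tag{3}$$

Summing over $J$ gives $C(t')-C(t)\ge\Delta-2N-M>0$. So Clean$(q)$ is correct. It takes $O(n^2)$ time, and $O(n\log n)$ calls suffice.

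(b) Let $T\in\mathcal B_\ell$ have a clade $((a,b),c)$ whose cherry branch has length $\ell$. Obtain $T'$ by exchanging $b$ and $c$ and lengthening the branch above the clade by $x$. We take $x=\ell/2$ if $\ell/4\le\epsilon<\ell/2$, and $x=0$ otherwise.

The two trees differ by $2\ell$ on the $n-3$ quartets containing $a,b,c$. On quartets meeting the clade in exactly $\{a,b\}$, $\{a,c\}$ or $\{b,c\}$, they differ by $\ell-x$, $\ell+x$ or $x$, respectively. There are $\binom{n-3}{2}$ quartets of each of these kinds, and the trees agree on all others. In each range of $\epsilon$, exactly $\Delta$ quartets therefore differ by more than $2\epsilon$.

Make $\min(M,\Delta)$ of these quartets missing. Divide the rest into two groups of size at most $N$, and let $W$ follow $T$ on one group and $T'$ on the other. On every other quartet, let $W$ be the midpoint of the two values. □

Sampling the blocks gives a faster method when errors are bounded at each pair.

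**Corollary 6** *Fix $\gamma,\mu\ge0$, and let $W$ be $(\gamma,\mu,\epsilon)$-close to $T\in\mathcal B_\ell$, with $\ell$ and $\epsilon$ known. Suppose either that $\epsilon<\ell/4$ and $2\gamma+\mu<1/3$, or that $\epsilon<\ell/2$ and $2\gamma+\mu<1/6$. For large $n$, running* Clean *on $O(\log n)$ random anchor pairs per query recovers the topology in $O(n\log^2n)$ time with probability at least $1-1/n$.*

**Proof.** Every quartet in a two-anchor block contains one of the six pairs of $q$. For a uniform anchor pair $J$,

$$\mathbb E[2N_J+M_J]\le6(2\gamma+\mu)\binom{n-2}{2}\Big/\binom{n-4}{2}.$$

In the two cases, $\Delta_J=2$ and $\Delta_J\ge1$, respectively. So for large $n$, the mean of the left side of Equation 3 is at least a positive constant. That quantity lies in $[-6,6]$, and the result follows from Hoeffding's inequality and a union bound. □

The bound $\ell/2$ cannot be raised. For $\epsilon\ge\ell/2$, Theorem 4(b) needs only $O(n)$ outliers, so no fixed $\gamma>0$ can be tolerated. The same pair of trees shows that no fixed $\gamma>0$ can be tolerated from topologies alone.

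### 2.4 Coalescent-based species tree estimation

Let $T$ be an unrooted species tree in coalescent units. Under the multi-species coalescent, a quartet of length $w$ keeps its topology in a gene tree with probability $1-\frac23e^{-w}$, and each alternative has probability $\frac13e^{-w}$ [16]. The estimator of [9] returns the most frequent topology, with length $-\ln(3p_1)$, where $p_1$ is the smallest of the three observed frequencies. We declare the quartet missing if $p_1=0$. Our results then allow some quartets to be too long to estimate, or to be corrupted in any other way.

**Corollary 7** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1$ and $\Lambda>0$, and form this table from at least $C_0e^{\Lambda}\epsilon^{-2}\ln n$ independent, error-free gene trees with one individual per species. Let an adversary then delete or overwrite entries. Suppose that, through each pair, at most a fraction $\mu$ of quartets are missing, and at most a fraction $\gamma$ are present and either overwritten or of true length above $\Lambda$. Then, except on an event of probability at most $1/n$, the table is $(\gamma,\mu,\epsilon)$-close to $T$.*

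**Proof.** Put $\zeta=\epsilon/5$. For a quartet with $w\le\Lambda$, all three probabilities are at least $e^{-\Lambda}/3$. By Chernoff and union bounds, with probability at least $1-1/n$, all frequencies of all such quartets are within a factor $e^{\pm\zeta}$ of their expectations. The estimated length is then within $\zeta$ of $w$. If the estimated topology is wrong, then $e^w\le3e^w-2\le e^{2\zeta}$, so $w\le2\zeta$ and the error in $\rho$ is at most $2w+\zeta\le\epsilon$. Hence every outlier was overwritten or is longer than $\Lambda$. □

Theorem 2 and Corollary 6 therefore apply to this table under their respective conditions on $\gamma$, $\mu$ and $\epsilon$.

## 3 Discussions and future work

We determined how much error the redundancy of anchored distances can absorb. For a tree with its internal branch lengths, the threshold at each pair is a fraction $2/9$ of wrong anchors or $4/9$ of missing ones, with a linear trade-off between them. For binary topologies, the total number of correctable errors drops at three exact levels of precision: $\ell/4$, $\ell/2$ and $\ell$.

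We did not determine the per-pair threshold when the tree is known to be binary and only its topology is wanted. For $\epsilon=\mu=0$, Theorems 2 and 3(b) place it between $2/9$ and $5/16$. We also made no attempt to optimize the constant 136, and it remains open whether a practical estimator can approach $2/9$.

Our results are worst-case guarantees, and we have run no experiments. The six-leaf costs of Corollary 6 are simple enough to test as a replacement for the sums and maxima in DISTIQUE. The guarantees do require most quartets through each pair to be estimable, so under the coalescent they are most relevant to rapid radiations. Deep trees would need a model in which precision declines with quartet length.

## References

[1] T. Jiang, P. Kearney, and M. Li. A polynomial time approximation scheme for inferring evolutionary trees from quartet topologies and its application. *SIAM Journal on Computing*, 30(6):1942–1961, 2001.

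[2] V. Berry, T. Jiang, P. Kearney, M. Li, and T. Wareham. Quartet cleaning: improved algorithms and simulations. In *European Symposium on Algorithms*, pages 313–324, 1999.

[3] G. Wu, M.-Y. Kao, G. Lin, and J.-H. You. Reconstructing phylogenies from noisy quartets in polynomial time with a high success probability. *Algorithms for Molecular Biology*, 3:1, 2008.

[4] D. G. Brown and J. Truszkowski. Fast error-tolerant quartet phylogeny algorithms. arXiv:1010.1866, 2010.

[5] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461, 2026.

[6] C.-C. Lin. A logarithm-free subexponential algorithm for minimum quartet inconsistency. arXiv:2611.01569, 2026.

[7] A. W. M. Dress and P. L. Erdős. X-trees and weighted quartet systems. *Annals of Combinatorics*, 7:155–169, 2003.

[8] S. Grünewald, K. T. Huber, V. Moulton, and C. Semple. Encoding phylogenetic trees in terms of weighted quartets. *Journal of Mathematical Biology*, 56:465–477, 2008.

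[9] E. Sayyari and S. Mirarab. Anchored distances for quartet-based estimation of phylogenetic trees and applications to coalescent-based analyses. Preprint. See also *BMC Genomics*, 17(Suppl 10):783, 2016.

[10] S. Yourdkhani and J. A. Rhodes. Inferring metric trees from weighted quartets via an intertaxon distance. arXiv:2002.04564, 2020.

[11] J. Polcyn, C. Reiher, V. Rödl, A. Ruciński, M. Schacht, and B. Schülke. Minimum pair degree condition for tight Hamiltonian cycles in 4-uniform hypergraphs. arXiv:2005.03391, 2020.

[12] J. Han and Y. Zhao. Forbidding Hamilton cycles in uniform hypergraphs. *Journal of Combinatorial Theory, Series A*, 143:107–115, 2016.

[13] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3):549–595, 1993.

[14] M. Ben-Or, D. Coppersmith, M. Luby, and R. Rubinfeld. Non-abelian homomorphism testing, and distributions close to their self-convolutions. *Random Structures & Algorithms*, 32(1):49–70, 2008.

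[15] S. K. Kannan, E. L. Lawler, and T. J. Warnow. Determining the evolutionary tree using experiments. *Journal of Algorithms*, 21(1):26–50, 1996.

[16] E. S. Allman, J. H. Degnan, and J. A. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *Journal of Mathematical Biology*, 62:833–862, 2011.

## Appendices

## A Theorem proofs

**Proof of Theorem 1:** For distinct $a,b$, let $G_{ab}$ be the graph on $\mathcal L$ that joins $x$ and $y$ when $\{a,b,x,y\}$ is a quartet of spread at most $\theta$. The vertices $a$ and $b$ are isolated, and the degree sum exceeds $5n^2/9$. We show that $\delta$ is nearly constant after subtracting a term $\phi(a)+\phi(b)$.

*Step 1: after normalization, any two rows nearly agree on more than $2n/3$ leaves.* Let $z$ have maximum degree $\kappa n$ in $G_{ab}$, so $\kappa>5/9$. Let $E_{ab}=E_{ba}$ be the set of vertices within two steps of $z$, and write $|E_{ab}|=\sigma n$. This set avoids $a$ and $b$, and $\sigma\ge\kappa$. A vertex outside it is adjacent to no neighbor of $z$, and so has degree at most $(1-\kappa)n$. If $\sigma\le2/3$, the degree sum divided by $n^2$ would be at most

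$$\sigma\kappa+(1-\sigma)(1-\kappa)\le\frac23\kappa+\frac13(1-\kappa)\le\frac59.$$

Hence $|E_{ab}|>2n/3$.

Along an edge of $G_{ab}$, the function $x\mapsto\delta(a,x)-\delta(b,x)$ changes by at most $\theta$, since its change is a difference of two of the three sums. Putting $c_{ab}=-c_{ba}=\delta(a,z)-\delta(b,z)$, we get

$$|\delta(a,x)-\delta(b,x)-c_{ab}|\le2\theta\qquad\text{for } x\in E_{ab}.$$

Fix a leaf $o$. For distinct $a,b,o$, the sets $E_{ab}$, $E_{ao}$ and $E_{bo}$ have a common element. Evaluating there gives $|c_{ab}-c_{ao}+c_{bo}|\le6\theta$. Set $\phi(o)=0$ and $\phi(a)=c_{ao}$ otherwise. Then $|c_{ab}-\phi(a)+\phi(b)|\le6\theta$ for all distinct $a,b$. Replace $\delta(a,b)$ by $\delta(a,b)-\phi(a)-\phi(b)$. No spread changes, and now

$$|\delta(a,x)-\delta(b,x)|\le8\theta\qquad\text{for } x\in E_{ab}. \tag{4}$$

*Step 2: every entry is nearly repeated more than $n/3$ times in its row.* For an ordered pair $(a,b)$, let

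$$K_{ab}=\{y\notin\{a,b\}:|\delta(a,y)-\delta(a,b)|\le9\theta\}.$$

Suppose that $y\notin K_{ab}$ and that $x$ is adjacent to $y$ in $G_{ab}$. The sums $\delta(a,y)+\delta(b,x)$ and $\delta(a,b)+\delta(y,x)$ differ by at most $\theta$. Therefore $|\delta(b,x)-\delta(y,x)|>8\theta$, and $x\notin E_{by}$ by Equation 4. So every vertex outside $K_{ab}$ has degree below $n/3$. Counting degrees,

$$\frac{5n^2}{9}<|K_{ab}|\,n+\big(n-|K_{ab}|\big)\frac n3,$$

which gives $|K_{ab}|>n/3$.

*Step 3: all entries are nearly equal.* Fix a leaf $b$. The $n-1$ sets $E_{by}$ lie in $\mathcal L-\{b\}$, and each has more than $2n/3$ elements. So for some $a\ne b$, the set $Y=\{y:a\in E_{by}\}$ has more than $2n/3$ elements. Put $s=\delta(a,b)$. Equation 4 and the symmetry of $\delta$ give $|\delta(a,y)-s|\le8\theta$ for $y\in Y$. For every $x\ne a$, the set $K_{ax}$ meets $Y$, and hence

$$|\delta(a,x)-s|\le17\theta.$$

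For distinct $x,x'\ne a$, the sizes found in Steps 1 and 2 let us choose $y\in K_{xx'}\cap E_{ax}$. Then

$$|\delta(x,x')-s|\le|\delta(x,x')-\delta(x,y)|+|\delta(x,y)-\delta(a,y)|+|\delta(a,y)-s|\le(9+8+17)\theta.$$

Every entry is thus within $34\theta$ of $s$. Every sum of two entries is within $68\theta$ of $2s$, so every spread is at most $136\theta$. □

**Proof of Theorem 3:** Suppose that two trees differ on at most $(\nu+o(1))\binom{n-2}{2}$ quartets through each pair, where $\nu<2\gamma+\mu$. Let $W$ follow both trees where they agree. Treat each remaining quartet independently: make it missing with probability $\mu/(2\gamma+\mu)$, and give it the value from either tree with probability $\gamma/(2\gamma+\mu)$ each.

At each pair, we must bound the number of missing quartets and the number of outliers for each tree. Each count is either identically zero or has expectation $\Omega(n^2)$ below its allowance. By Hoeffding's inequality and a union bound, some outcome is $(\gamma,\mu,0)$-close to both trees. It remains to find $\nu$.

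(a) Let the branch have bipartition $A|B$, with $|A|=\lfloor n/3\rfloor$. The trees can differ only on quartets with two leaves on each side. A pair lies in $\binom{|B|}{2}$, $(|A|-1)(|B|-1)$ or $\binom{|A|}{2}$ of these, according as it has two, one or no leaves in $A$. All three numbers are at most $(2/9+o(1))n^2$, so we can take $\nu=4/9$.

(b) Take four binary clades $A,B,C,D$, each with $n/4+O(1)$ leaves. Join them as $AB.CD$ in $T$ and as $AC.BD$ in $T'$, with central length 1 and all other lengths unchanged. Then $D^T-D^{T'}$ is $-1$ on pairs of type $AB$ and $CD$, is $+1$ on types $AC$ and $BD$, and is zero otherwise. Its spread vanishes on quartets with at least three leaves in one clade, and on the types

$$AADD,\quad BBCC,\quad AABC,\quad DDBC,\quad BBAD,\quad CCAD.$$

Up to symmetry, a pair has type $AA$, $AB$ or $AD$. Consider the sixteen ordered types of anchors.

- For $AA$, the trees agree on the seven types containing $A$.
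- For $AB$, they agree on $AA,BB,AC,CA,BD,DB$.
- For $AD$, they agree on $AA,DD,AD,DA,BB,CC$.

So we can take $\nu=10/16=5/8$. □

**Proof of Lemma 5:** Call $\rho(S(q'),S'(q'))$ the *gap* of $q'$. If the two topologies of $q'$ differ, its gap is at least $2\ell$.

*Claim.* If two trees in $\mathcal B_\ell$ have different topologies on $\{a,b,c,u,v\}$, then among the three quartets containing $u$ and $v$, at least one has gap at least $\ell$, and at least two have gap at least $\ell/2$.

To prove this, let $\pi(x)$ be the position at which $x$ attaches to the path from $u$ to $v$. If the quartet on $\{x,y,u,v\}$ has length $w$, then $\pi(x)-\pi(y)$ equals $w$, $-w$ or $0$, according as its topology is $xv.yu$, $xu.yv$ or $xy.uv$. Between the two trees, this difference changes by at most the gap of that quartet. It changes by at least $\ell$ if the topology changes.

Suppose first that one of the three quartets, say $\{a,b,u,v\}$, changes topology. Its gap is at least $2\ell$. Since $\pi(a)-\pi(b)$ changes by at least $\ell$, one of $\pi(a)-\pi(c)$ and $\pi(c)-\pi(b)$ changes by at least $\ell/2$. This gives the second quartet.

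Otherwise, the trees group and order $a,b,c$ in the same way along the path. That determines the five-leaf topology unless all three attach at one point. So they form a clade in both trees, say $((a,b),c)$ in one and $((a,c),b)$ in the other. The quartets for $ab$, $ac$ and $bc$ then have lengths $(h+w,h,h)$ and $(h',h'+w',h')$, with $w,w'\ge\ell$. Their signed differences are $s+w$, $s-w'$ and $s$, where $s=h-h'$. These numbers are pairwise at least $\ell$ apart, so at most one lies in $(-\ell/2,\ell/2)$. The first two are at least $2\ell$ apart, so one has absolute value at least $\ell$. This proves the claim.

We now treat the three kinds of block.

- For $J=\emptyset$, the gap of $q$ is at least $2\ell$.
- For $J=\{u\}$, recall that a binary topology is determined by its quartets through one leaf. So some quartet in the block changes topology and has gap at least $2\ell$. Any three of the five quartets of $q\cup\{u\}$ are exactly those containing some pair. By the claim, at most two of the five have gap below $\ell$, and at most one has gap below $\ell/2$. The block contains four of the five, which gives the entries 2 and 3.
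- For $J=\{u,v\}$, the previous case gives $a,b,c\in q$ such that $\{a,b,c,u\}$ changes topology. Apply the claim to $\{a,b,c,u,v\}$. Its three quartets containing $u$ and $v$ all lie in the block. □
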